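# Output Feedback with Sporadic Measurements: A Kalman–Ho–Narendra Theorem for Aperiodic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear time-invariant plants whose output is measured at instants with gaps varying arbitrarily in an interval $[T_1,T_2]$, with $T_1>0$. We prove that if the Kalman–Ho–Narendra eigenvalue condition holds for each constant period in this interval, then observability is preserved, uniformly, along every such sequence of instants. The interval need not be short or lie below the Nyquist period. Consequently, a single-output plant can be exponentially stabilized with finite $\mathcal L_2$ gain from sporadic measurements if and only if this is possible for each constant period in the interval. The equivalence fails with two outputs. For single-output plants with no pole in the open right half-plane, a time-invariant controller with a holding device works whenever any controller does, and it is obtained from a parameter-dependent linear matrix inequality. For undamped single-output plants with full actuation and normalized weights, the optimal gain is determined up to an absolute constant. The method also gives a sampling theorem for multiband signals.

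## I. Introduction

### A. Background

In a networked control system, the time between two measurements is often known only to lie in an interval $[T_1,T_2]$. Designs for this setting are usually based on Lyapunov conditions in the form of matrix inequalities. Such conditions exist for state feedback [2], [3], observers [4], [5], and output feedback [6]. Merco, Ferrante, Sanfelice, and Pisu [1] co-design a dynamic controller and a general holding device to obtain exponential stability and an $\mathcal L_2$ gain bound.

These conditions are sufficient only. When they are infeasible, one does not know whether the method or the plant is responsible. For the unicycle model in [1], for example, feasibility is reported up to $T_2=1.6$. This raises a basic question: for which intervals does a controller exist at all?

For periodic sampling the answer is classical. Kalman, Ho, and Narendra [7] showed, in dual form, that sampling with period $h$ preserves observability if
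$$
e^{\lambda h}\ne e^{\mu h}\quad\text{for all distinct eigenvalues }\lambda,\mu .\tag{1}
$$
With a single output this condition is also necessary. It excludes only a discrete set of *pathological* periods.

Three main approaches have been developed for nonuniform sampling. The first tests a given set of instants through a determinant [8], [9]. The second designs or randomizes the instants so that observability is retained [10], [11]. The third, which is the closest to this paper, bounds the number of zeros of an exponential polynomial in an interval [12], [13]. It applies to arbitrary instants, but it needs a sampling density above the Nyquist rate. It therefore covers all sequences with gaps in $[T_1,T_2]$ only when $T_2<\pi/\max|\operatorname{Im}\lambda|$. The difficulty disappears if the sensor may run a model-based filter between transmissions [14], but that option is not available in the setting of [1].

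To our knowledge, it has not been established whether (1), imposed for each $h\in[T_1,T_2]$, protects against all sequences with gaps in $[T_1,T_2]$. A perturbation argument does not settle this, since the interval may be wide and timing deviations accumulate without bound.

### B. Contribution

We answer this question affirmatively and derive the consequences for the design problem of [1].

- If (1) holds for every $h\in[T_1,T_2]$, an observable system is uniformly observable along all sequences with gaps in $[T_1,T_2]$ (Theorem 1). This holds for any number of outputs and any Jordan structure. For one output the condition is necessary.
- If a compact set of frequencies is free of aliasing for every period in $[T_1,T_2]$, then every sequence with gaps in that interval samples the corresponding signals stably (Theorem 2).
- For single-output plants, we characterize the intervals on which the problem of [1] is solvable with some finite gain (Theorem 3). This gives the maximum allowable transfer interval in closed form.
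- For undamped single-output plants with full actuation and normalized weights, the optimal gain is within an absolute constant of the optimal gain at the worst constant period (Theorem 4).
- For single-output plants with no pole in the open right half-plane, the architecture of [1] achieves stability and a finite gain whenever any controller does, and its design is convex (Theorem 5). We also characterize semi-global stabilizability of single-output plants with bounded inputs (Corollary 1). Actuator saturation is listed as an open direction in [1].

We do not compute the optimal gain of a general plant. With several outputs, our eigenvalue condition is sufficient only.

Section II states the problem. Section III contains the observability analysis, and Section IV the controller design. Section V gives examples, including counterexamples that delimit the results.

### C. Notation

The Euclidean norm is $|\cdot|$ and the $\mathcal L_2$ norm of a signal is $\|\cdot\|$. The vector of ones is $\mathbf 1$, the imaginary unit is $\mathrm i$, and $M^\dagger$ is the pseudoinverse of $M$. We write $M\succ0$ for positive definiteness and $\operatorname{col}$ for vertical stacking. The *gaps* of an increasing sequence $\{t_k\}$ are the numbers $t_{k+1}-t_k$. Sums over $j\in\mathbb Z$ are limits of symmetric partial sums.

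## II. Problem Statement and Solution Outline

### A. System Description

As in [1], the plant is
$$
\dot x_p=A_px_p+B_pu+W_pd,\qquad y=C_px_p,\qquad y_o=C_{op}x_p,\tag{2}
$$
with $x_p\in\mathbb R^{n_p}$ and $y\in\mathbb R^{n_y}$. Fix $0<T_1\le T_2$ and call $\mathcal T:=[T_1,T_2]$ the *window*. The output $y$ is received only at instants $t_1<t_2<\cdots$. The sequence is *admissible* if $0\le t_1\le T_2$ and all its gaps lie in $\mathcal T$.

A *controller* is any deterministic causal system that generates $u$ from the instants and measurements received so far. It may be nonlinear or time-varying. Let $\chi$ collect the plant and controller states, except for timing variables, which need only remain bounded.

**Problem 1** ([1])**.** Given $\gamma>0$, find a controller and constants $\kappa,\lambda,\alpha>0$ such that, for every admissible sequence and every initial state:

- (P1) if $d=0$, then $|\chi(t)|\le\kappa e^{-\lambda t}|\chi(0)|$ for all $t\ge0$;
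- (P2) $\|y_o\|\le\alpha|\chi(0)|+\gamma\|d\|$ for all $d\in\mathcal L_2$.

At most $1+t/T_1$ measurements arrive by time $t$, so (P1) is equivalent to the hybrid-time estimate used in [1]. Let $\gamma^\star(\mathcal T)\in[0,\infty]$ be the infimum of the values of $\gamma$ for which Problem 1 has a solution. Periodic sampling corresponds to $\mathcal T=\{h\}$.

**Definition 1.** A finite set $\Sigma\subset\mathbb C$ is *nonresonant on $\mathcal T$* if $e^{\lambda h}\neq e^{\mu h}$ for all distinct $\lambda,\mu\in\Sigma$ and all $h\in\mathcal T$.

### B. Outline of the Proposed Solution

The essential case is an output $\sum_a z_ae^{\mathrm i\omega_at}$. When it vanishes, its terms are the sides of a closed polygon in the complex plane. During a gap $h$, side $a$ turns through the angle $\omega_ah$.

By nonresonance, the points $e^{\mathrm i\omega_ah}$ have the same cyclic order for all $h\in\mathcal T$. Arrange the sides in this order. We show that if a nontrivial polygon closes again after one gap, its signed area has strictly decreased. The side lengths are constant, so the area is bounded, and a uniform version of this decrease rules out long runs of zero measurements.

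The area is thus a sign-indefinite Lyapunov function common to all gaps. Its Fourier representation goes back to Hurwitz [15], and its use as a Hermitian form is familiar from Thurston's work [16]. The step introduced here is its monotonicity under sampling.

## III. Observability Analysis

### A. A Lyapunov Function Common to All Gaps

In this subsection, $\omega_1,\dots,\omega_n$ are distinct real numbers, $n\ge2$, and $\{\mathrm i\omega_a\}$ is nonresonant on $\mathcal T$. Equivalently, the *aliasing margin*
$$
\Delta:=\min_{h\in\mathcal T}\ \min_{a\ne b}\ \operatorname{dist}\Big(\omega_a-\omega_b,\ \frac{2\pi}{h}\mathbb Z\Big)\tag{3}
$$
is positive. For $h\in\mathcal T$, set
$$
\theta_a:=\omega_ah,\qquad \delta:=h\Delta,\qquad U_h:=\operatorname{diag}(e^{\mathrm i\theta_a}).
$$
The points $\theta_a$ are at least $\delta$ apart on the circle $\mathbb R/2\pi\mathbb Z$. Hence $n\delta\le2\pi$, and in particular $T_2\le\pi/\Delta$.

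Let $\mathcal Z:=\{z\in\mathbb C^n:\mathbf 1^\top z=0\}$. For $v\in\mathbb C^n$ and $j\in\mathbb Z$, write $v[j]:=\sum_av_ae^{\mathrm ij\theta_a}$. We use the $2\pi$-periodic sawtooth function
$$
s(\theta):=\sum_{j\ne0}\frac{e^{\mathrm ij\theta}}{\mathrm ij},
$$
which satisfies $s(0)=0$ and $s(\theta)=\pi-\theta$ on $(0,2\pi)$. Define
$$
\mathcal B_h(v,w):=\sum_{j\ne0}\frac{\overline{v[j]}\,w[j]}{j}
=\mathrm i\sum_{a,b}\bar v_aw_b\,s(\theta_b-\theta_a),
\qquad
\|v\|_h^2:=\sum_{j\ne0}\frac{|v[j]|^2}{j^2}.\tag{4}
$$
The form $\mathcal B_h$ is Hermitian.

**Lemma 1.** For $z\in\mathcal Z$, the number $\mathscr V(z):=\mathcal B_h(z,z)/\pi$ does not depend on $h\in\mathcal T$.

*Proof.* For $a\ne b$, the number $(\omega_b-\omega_a)h$ avoids $2\pi\mathbb Z$ as $h$ ranges over the interval $\mathcal T$. Hence
$$
s(\theta_b-\theta_a)=\kappa_{ab}-(\omega_b-\omega_a)h,
$$
with $\kappa_{ab}$ independent of $h$. This also holds for $a=b$, with $\kappa_{aa}=0$. The coefficient of $h$ in $\mathcal B_h(z,z)$ is therefore $-\mathrm i\sum_{a,b}\bar z_az_b(\omega_b-\omega_a)$. It vanishes because $\sum_az_a=0$. $\square$

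**Remark 1.** If the indices follow the cyclic order of the points $\theta_a$, then $\mathscr V(z)=-2\sum_{a<b}\operatorname{Im}(\bar z_az_b)$. This is $-4$ times the signed area of the polygon in Section II-B.

For $z\in\mathcal Z\setminus\{0\}$, let
$$
\Psi(z):=|z|^2+\frac{\mathscr V(z)^2}{|z|^2},
$$
and let $\Psi(0):=0$.

**Lemma 2.** For all $h\in\mathcal T$, $v,w\in\mathbb C^n$, and $z\in\mathcal Z$,
$$
|\mathcal B_h(v,w)|^2\le\frac{6\pi}{\delta}\|v\|_h^2|w|^2,\qquad
\|z\|_h^2\ge\frac{\pi\delta}{2}\Psi(z).\tag{5}
$$

*Proof.* Let $g(\theta):=\sum_av_as(\theta_a-\theta)$. Parseval's identity and (4) give
$$
\int_0^{2\pi}|g|^2=2\pi\|v\|_h^2,\qquad
\mathcal B_h(v,w)=-\mathrm i\sum_b\overline{g(\theta_b)}\,w_b .
$$
The function $g$ is affine, with slope $\mathbf 1^\top v$, on each arc between neighboring points $\theta_a$. Its one-sided limits at $\theta_a$ are $g(\theta_a)\pm\pi v_a$.

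An affine function with end values $p,q$ on an arc of length at least $\delta$ has squared integral at least $\delta(|p|^2+|q|^2)/6$. Summing over the arcs gives
$$
\sum_a|g(\theta_a)|^2+\pi^2|v|^2\le\frac{6\pi}{\delta}\|v\|_h^2 .\tag{6}
$$
The first inequality in (5) now follows from Cauchy–Schwarz.

If $v=z\in\mathcal Z$, then $g$ is constant on each arc. The factor $1/6$ improves to $1/2$, so (6) holds with $2\pi$ in place of $6\pi$. Since $\pi^2\mathscr V(z)^2\le|z|^2\sum_a|g(\theta_a)|^2$, the second inequality follows. $\square$

The next lemma is the central estimate.

**Lemma 3.** Let $h\in\mathcal T$, $z,z'\in\mathcal Z$, and $w:=z'-U_hz$. Then
$$
\mathscr V(z')-\mathscr V(z)\ge\frac{\delta}{24}\big(\Psi(z)+\Psi(z')\big)-\frac{36}{\delta}|w|^2 .\tag{7}
$$
If $w=0$, then (7) holds with $\delta/5$ in place of $\delta/24$.

*Proof.* We have $(U_hz)[j]=z[j+1]$ and $z[0]=0$. The sequence $z[j]$ is bounded, so we may shift the summation index in (4). This gives
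$$
\mathcal B_h(U_hz,U_hz)-\mathcal B_h(z,z)=D-|z[1]|^2,\qquad
D:=\sum_{j\ne0,1}\frac{|z[j]|^2}{j(j-1)}.\tag{8}
$$
Every weight in $D$ is positive. Moreover, $(j-1)/j\in[1/2,2]$ for $j\ne0,1$.

Suppose first that $w=0$. Then $z[1]=0$, and
$$
\|z\|_h^2+\|z'\|_h^2=\sum_{j\ne0,1}\Big(\frac1{j^2}+\frac1{(j-1)^2}\Big)|z[j]|^2\le\frac52D .
$$
Together with (8) and (5), this proves the claim for $w=0$.

In general, let $\varepsilon:=(2\pi/\delta)^{1/2}|w|$. Since $n\delta\le2\pi$, we have $|w[j]|\le\varepsilon$ for all $j$. Thus $\|w\|_h\le2\varepsilon$ and $|z[1]|=|w[0]|\le\varepsilon$. Comparing weights gives
$$
\|z\|_h^2\le2D+\varepsilon^2,\qquad \|U_hz\|_h^2\le2D,\qquad \|z'\|_h^2\le4D+8\varepsilon^2 .
$$
By the first inequality in (5),
$$
\begin{aligned}
\mathcal B_h(z',z')-\mathcal B_h(U_hz,U_hz)&=2\operatorname{Re}\mathcal B_h(U_hz,w)+\mathcal B_h(w,w)\\
&\ge-2\varepsilon\sqrt{6D}-2\sqrt3\,\varepsilon^2\ \ge\ -\frac D2-16\varepsilon^2 .
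\end{aligned}
$$
Adding (8), we obtain
$$
\pi\big(\mathscr V(z')-\mathscr V(z)\big)\ge\frac D2-17\varepsilon^2\ge\frac{\|z\|_h^2+\|z'\|_h^2}{12}-18\varepsilon^2 .
$$
The second inequality in (5) now gives (7). $\square$

**Proposition 1.** Let $z_0,\dots,z_N\in\mathcal Z$ and $h_0,\dots,h_{N-1}\in\mathcal T$. Set $w_k:=z_{k+1}-U_{h_k}z_k$ and $\ell:=\sum_kh_k$.

(i) If all $w_k$ vanish and $\ell\ge5\pi/(2\Delta)$, then $z_N=0$.

(ii) If $\ell\ge310/\Delta$, then $|z_N|^2\le4\ell\sum_k|w_k|^2/h_k$.

*Proof.* In each case, suppose that the conclusion fails and scale so that $|z_N|=1$. Let $\eta_k:=\mathscr V(z_k)$ and $\delta_k:=h_k\Delta$.

(i) All $z_k$ have unit norm, so Lemma 3 gives
$$
\eta_{k+1}-\eta_k\ge\frac{\delta_k}{5}(2+\eta_k^2+\eta_{k+1}^2).
$$
The mean of $1+\eta^2$ over $[\eta_k,\eta_{k+1}]$ is at most $(2+\eta_k^2+\eta_{k+1}^2)/2$. By Jensen's inequality,
$$
\arctan\eta_{k+1}-\arctan\eta_k\ge 2\delta_k/5 .
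$$
Summing gives $\pi>2\ell\Delta/5$, a contradiction.

(ii) Here $\sum_k|w_k|^2/h_k<1/(4\ell)$, so $\sum_k|w_k|<1/2$ by Cauchy–Schwarz. Hence $|z_k|\in[1/2,3/2]$ and $\Psi(z_k)\ge(1+\eta_k^2)/4$.

By the mean value theorem, the increment of $\arctan\eta_k$ equals $\eta_{k+1}-\eta_k$ divided by a number in $[1,\,2+\eta_k^2+\eta_{k+1}^2]$. By (7), this increment is at least $\delta_k/96-36|w_k|^2/\delta_k$. Summing gives
$$
\pi>\frac{\ell\Delta}{96}-\frac{9}{\ell\Delta},
$$
which is false for $\ell\Delta\ge310$. $\square$

To apply these results to vectors outside $\mathcal Z$, let $\Pi$ be the orthogonal projector onto $\mathcal Z$. Since $|z-\Pi z|=|\mathbf 1^\top z|/\sqrt n$ and $n\ge2$,
$$
|\Pi U_hz-U_h\Pi z|^2\le|\mathbf 1^\top z|^2+|\mathbf 1^\top U_hz|^2\qquad\forall z\in\mathbb C^n.\tag{9}
$$

### B. Observability Conditions

**Theorem 1.** Let $(A,C)$ be observable.

(i) If $\operatorname{spec}(A)$ is nonresonant on $\mathcal T$, there exist $N\in\mathbb N$ and $c>0$ such that
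$$
\sum_{k=0}^N\big|Ce^{A(t_k-t_0)}x\big|^2\ge c|x|^2\tag{10}
$$
for all $x$ and all $t_0<\dots<t_N$ with gaps in $\mathcal T$.

(ii) If $C$ has one row, the following are equivalent: (10) holds for some $N$ and $c$; the pair $(e^{Ah},C)$ is observable for each $h\in\mathcal T$; the set $\operatorname{spec}(A)$ is nonresonant on $\mathcal T$.

(iii) Suppose that $A$ is diagonalizable, that its distinct eigenvalues are $\mathrm i\omega_1,\dots,\mathrm i\omega_n$ with $\omega_a$ real and $n\ge2$, and that $\Delta>0$. Then samples with gaps in $\mathcal T$ determine the state as soon as $t_N-t_0\ge5\pi/(2\Delta)$.

*Proof.* (i) Let $0=t_0<t_1<\cdots$ be an infinite sequence with gaps in $\mathcal T$, and suppose that $Ce^{At_k}x=0$ for all $k$. We first show that $x=0$.

If $x\neq0$, some component $f(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$ of $Ce^{At}x$ is not identically zero. Let $\sigma$ be the largest real part of an eigenvalue with $p_\lambda\ne0$. Let $r$ be the largest degree of $p_\lambda$ among the eigenvalues with real part $\sigma$. Then
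$$
t^{-r}e^{-\sigma t}f(t)=\sum_{a=1}^n\alpha_ae^{\mathrm i\omega_at}+o(1)\qquad(t\to\infty),
$$
where all $\alpha_a$ are nonzero and the numbers $\sigma+\mathrm i\omega_a$ are distinct eigenvalues of $A$. In particular, $\{\mathrm i\omega_a\}$ is nonresonant on $\mathcal T$.

The vectors $v_k:=(\alpha_ae^{\mathrm i\omega_at_k})_a$ have a constant nonzero norm, and $\mathbf 1^\top v_k\to0$. This is impossible if $n=1$. If $n\ge2$, let $z_k:=\Pi v_k$. By (9),
$$
z_{k+1}-U_{t_{k+1}-t_k}z_k\to0 .
$$
Apply Proposition 1(ii) to blocks of $\lceil310/(\Delta T_1)\rceil$ consecutive gaps. It gives $z_k\to0$, and hence $v_k\to0$, a contradiction.

Now consider the compact space of pairs $(x,(h_k)_{k\ge0})$ with $|x|=1$ and $h_k\in\mathcal T$, in the product topology. The pairs whose first $N+1$ samples vanish form a closed set. These sets decrease with $N$ and have empty intersection, so one of them is empty. For that $N$, the left side of (10) is positive and continuous on a compact set. This proves (i).

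(ii) Taking constant gaps in (10) shows that $(e^{Ah},C)$ is observable. If $e^{\lambda h}=e^{\mu h}$ for distinct eigenvalues, then $e^{Ah}$ has an eigenspace of dimension at least two. That eigenspace meets $\ker C$ nontrivially, so $(e^{Ah},C)$ is not observable. Part (i) closes the cycle of implications.

(iii) Each component of $Ce^{At}x$ has the form $\sum_a\alpha_ae^{\mathrm i\omega_at}$. If it vanishes at $t_0,\dots,t_N$, it is identically zero by Proposition 1(i). Observability gives $x=0$. $\square$

**Remark 2.** The observation time in (iii) depends only on $\Delta$. It is an analogue of the time $2\pi/\Delta$ in Ingham's inequality for continuous observation [17], with the frequency gap replaced by the aliasing margin. The constant $5\pi/2$ in Proposition 1(i) cannot be lowered below $2\pi$. Indeed, take $\mathcal T=\{h\}$ and $n$ frequencies spaced by $2\pi/(nh)$. A nonzero sum can then vanish at $n-1$ consecutive samples, which span the time $(1-2/n)\,2\pi/\Delta$.

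The same mechanism applies to signals with a continuous spectrum.

**Theorem 2.** Let $S\subset\mathbb R$ be compact. Suppose that, for every $h\in\mathcal T$, no two distinct points of $S$ differ by a multiple of $2\pi/h$. Then there are $c_1,c_2>0$ such that
$$
c_1\|f\|^2\le\sum_{k\in\mathbb Z}|f(t_k)|^2\le c_2\|f\|^2
$$
for every $f\in\mathcal L_2(\mathbb R)$ whose Fourier transform is supported in $S$, and every sequence $\{t_k\}_{k\in\mathbb Z}$ with gaps in $\mathcal T$.

The proof is in Appendix A. When $S$ is an interval, this is the classical maximal-gap condition; see, e.g., [18]. For two symmetric bands, it shows that the gaps may vary arbitrarily within any compact subinterval of the interior of an admissible range of uniform bandpass sampling [19].

## IV. Controller Design

### A. Solvability Conditions

Let $\Sigma_+$ be the set of eigenvalues of $A_p$ with nonnegative real part. Let $\mathcal X_u$ be the corresponding real spectral subspace. We write $x=x_u+x_s$ for the decomposition along $\mathcal X_u$ and the stable subspace.

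**Theorem 3.** Consider the following statements.

(a) The pair $(A_p,B_p)$ is stabilizable, the pair $(A_p,C_p)$ is detectable, and $\Sigma_+$ is nonresonant on $\mathcal T$.

(b) $\gamma^\star(\mathcal T)<\infty$.

(c) $\gamma^\star(\{h\})<\infty$ for each $h\in\mathcal T$.

Then (a) implies (b), with a finite-dimensional hybrid controller, and (b) implies (c). If $n_y=1$, the three statements are equivalent.

*Proof.* **(a) implies (b).** Choose $K$ such that $A_p+B_pK$ is Hurwitz. The restriction of $(A_p,C_p)$ to $\mathcal X_u$ is observable. Let $N$ be given by Theorem 1(i) for this restriction.

The controller stores the last $N$ gaps, using a timer whose reading is clipped to $\mathcal T$. The initial values of these timing variables extend the sampling sequence by fictitious instants $\dots<t_{-1}<t_0\le0$ with gaps in $\mathcal T$.

The other controller states are an estimate $\hat x$ and residuals $r_1,\dots,r_N\in\mathbb R^{n_y}$. Between measurements,
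$$
\dot{\hat x}=A_p\hat x+B_pu,\qquad u=K\hat x,\qquad\dot r_i=0 .
$$
At $t_k$, set
$$
r_0:=y-C_p\hat x,\qquad r:=\operatorname{col}(r_i)_{i=0}^N,\qquad O_k:=\operatorname{col}\big(C_pe^{A_p(t_{k-i}-t_k)}\big)_{i=0}^N,
$$
and perform the jump
$$
\hat x^+=\hat x+L_kr,\qquad r_{i+1}^+=r_i-C_pe^{A_p(t_{k-i}-t_k)}L_kr\quad(0\le i<N).\tag{11}
$$
The gain is $L_k:=V(O_kV)^\dagger$, where the columns of $V$ form a basis of $\mathcal X_u$. If $\mathcal X_u=\{0\}$, take $L_k=0$. By (10), the gains are uniformly bounded, and $L_kO_k$ is the identity on $\mathcal X_u$.

Let $e:=x_p-\hat x$. While it is stored, the residual created at time $t_l$ equals
$$
C_pe^{A_p(t_l-t)}e(t)-\int_{t_l}^tC_pe^{A_p(t_l-\tau)}W_pd(\tau)\,d\tau .
$$
Indeed, this expression has the right value at $t_l$, is constant during flows, and jumps according to (11). Consequently,
$$
r=O_ke(t_k)-\mathcal D_kd,\tag{12}
$$
where $\mathcal D_k$ is a uniformly bounded linear operator acting on the restriction of $d$ to $[t_{k-N},t_k]$. Identity (12) holds for $k>N$. If $\chi(0)=0$, it holds for all $k\ge1$, with signals extended by zero to negative times.

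The component $e_s$ does not jump, and it obeys a stable linear equation driven by $d$. By (12),
$$
e_u(t_k^+)=-L_k\big(O_ke_s(t_k)-\mathcal D_kd\big).
$$
If $d=0$, then $e$ and the residuals therefore decay exponentially, after a transient of bounded length and bounded growth. If $\chi(0)=0$, then for a uniform constant $c$,
$$
|e(t)|^2\le c\Big(|e_s(t)|^2+\int_{t-(N+1)T_2}^t|d|^2\Big),
$$
so the gain from $d$ to $e$ is finite. Finally,
$$
\dot x_p=(A_p+B_pK)x_p-B_pKe+W_pd.\tag{13}
$$
For fixed timing data the closed loop is linear, so (P1) and (P2) follow.

**(b) implies (c).** A sequence admissible for $\{h\}$ is admissible for $\mathcal T$.

**(c) implies (a) when $n_y=1$.** An uncontrollable mode in $\Sigma_+$ would contradict (P1). Suppose that detectability or nonresonance fails. Then, for some $h\in\mathcal T$, the matrix $e^{A_ph}$ has an eigenvector in $\ker C_p$ with an eigenvalue of modulus at least one.

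The real or imaginary part $x$ of this eigenvector satisfies $C_pe^{A_pkh}x=0$ for all $k$, while $e^{A_pt}x\not\to0$. Take $t_k=kh$. The initial plant states $0$ and $x$ produce the same measurements and hence the same input. The two trajectories differ by $e^{A_pt}x$, which contradicts (P1). $\square$

**Remark 3.** For a stabilizable and detectable single-output plant, Theorem 3 gives the maximum allowable transfer interval explicitly. We have $\gamma^\star([T_1,T_2])<\infty$ if and only if
$$
T_2<\min\Big\{\frac{2\pi l}{|\lambda-\mu|}\ge T_1:\ l\in\mathbb N,\ \ \lambda\ne\mu\in\Sigma_+,\ \ \operatorname{Re}\lambda=\operatorname{Re}\mu\Big\},
$$
where the minimum of the empty set is $\infty$.

### B. The Optimal Gain of Undamped Plants

Call the plant *normalized undamped* if:

- $n_p\ge2$, $n_y=1$, and $B_p=W_p=C_{op}=I$;
- $A_p$ is skew-symmetric with simple eigenvalues $\mathrm i\omega_a$;
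- $A_p$ has orthonormal eigenvectors $v_a$ with $C_pv_a=1$ for all $a$.

Every observable single-output pair with a diagonalizable state matrix and imaginary spectrum satisfies the last two requirements in suitable real coordinates.

**Theorem 4.** For a normalized undamped plant with aliasing margin $\Delta>0$,
$$
\frac2\Delta\ \le\ \sup_{h\in\mathcal T}\gamma^\star(\{h\})\ \le\ \gamma^\star(\mathcal T)\ \le\ \frac{635}{\Delta}.
$$

The upper constant has not been optimized. Both constants are independent of the order, the frequencies, and the window.

*Proof.* The middle inequality is immediate.

**Lower bound.** Choose $h\in\mathcal T$, $a\ne b$, and $l\in\mathbb Z$ such that $\epsilon:=\omega_a-\omega_b-2\pi l/h$ has modulus $\Delta$. For a smooth real function $\phi$ with compact support in $(0,\infty)$, set
$$
x(t):=\phi(t)\big(e^{\mathrm i(\omega_a-\epsilon/2)t}v_a-e^{\mathrm i(\omega_b+\epsilon/2)t}v_b\big),\qquad d:=\dot x-A_px .
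$$
Then $C_px(kh)=0$ for all $k$. Moreover, $|x|^2=2\phi^2$ and $|d|^2=2\dot\phi^2+\Delta^2\phi^2/2$.

By (P2) with $d=0$, a controller started at zero responds to zero measurements with $u=0$. For $t_k=kh$, the real and imaginary parts of $(x,d)$ are therefore closed-loop trajectories. Hence $\|x\|\le\gamma\|d\|$. Letting $\|\dot\phi\|/\|\phi\|\to0$ gives $\gamma\ge2/\Delta$.

**Upper bound.** We use the controller (11) with $K=-\Delta I$, $N=\lceil310/(\Delta T_1)\rceil$, and a limited-memory least-squares gain; cf. [20].

At $t_k$, let $m\le N$ be the least index such that $\ell:=t_k-t_{k-m}\ge310/\Delta$. For $v\in\mathbb R^{n_p}$ and $d\in\mathcal L_2(t_{k-m},t_k)$, let $x$ solve $\dot x=A_px+d$ with $x(t_k)=v$. Define
$$
M(v,d):=\operatorname{col}\big(C_px(t_{k-i})\big)_{i=0}^m .
$$
By (12), $(r_0,\dots,r_m)=M(e(t_k),d)$. The map $M$ has a uniformly bounded right inverse, because $x$ may be any continuous piecewise affine function and the gaps lie in $\mathcal T$.

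Suppose that $M(v,d)=0$. In the basis $\{v_a\}$, the sampled states lie in $\mathcal Z$. Over a gap of length $h$, the disturbance contributes a vector $w$ with $|w|^2/h\le\int|d|^2$, where the integral is over that gap. Proposition 1(ii) gives
$$
|v|^2\le4\ell\|d\|^2\qquad\text{on }\ker M.\tag{14}
$$
Thus $(v,d)\mapsto d$ maps $\ker M$ bijectively onto a closed subspace $\mathcal N$.

Each data vector $(r_0,\dots,r_m)$ consequently has a unique preimage $(\hat v,\hat d)$ with $\hat d\perp\mathcal N$, and this preimage depends linearly on the data. Define $L_kr:=\hat v$. For any preimage $(v,d)$, the function $d-\hat d$ is the orthogonal projection of $d$ onto $\mathcal N$. Hence (14) yields
$$
|v-L_kr|^2\le4\ell\|d\|^2.\tag{15}
$$
This shows that $L_kO_k=I$ and, using the right inverse of $M$, that $L_k$ is uniformly bounded. Property (P1) follows as in Theorem 3.

Now let $\chi(0)=0$ and $\bar\ell:=317/\Delta$. Since $T_2\le\pi/\Delta$, we have $\ell+T_2\le\bar\ell$. Combining (15) with the flow after $t_k$ and Cauchy–Schwarz gives
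$$
|e(t)|^2\le4\bar\ell\int_{t-\bar\ell}^t|d|^2 .
$$
Thus $\|e\|\le2\bar\ell\|d\|$. Since $A_p$ is skew-symmetric, (13) gives
$$
\|x_p\|\le\|e\|+\frac{\|d\|}{\Delta}\le\frac{635}{\Delta}\|d\| .
$$
Property (P2) follows by linearity. $\square$

### C. Convex Design of a Controller with a Holding Device

The gains in (11) depend on past gaps. The architecture of [1] uses constant matrices and no timer:
$$
\begin{aligned}
&\dot x_c=A_cx_c+B_c\hat y, &&u=C_cx_c+D_c\hat y,\\
&\dot{\hat y}=Ex_c+H\hat y\quad(t\ne t_k), &&\hat y(t_k^+)=y(t_k).
\end{aligned}\tag{16}
$$
We design it from the linear matrix inequality
$$
P\succ0,\qquad e^{A_p^\top h}Pe^{A_ph}-P-C_p^\top C_p\prec0\quad\forall h\in\mathcal T.\tag{17}
$$
One-step quadratic conditions of this type are known to be sufficient for observer design [4]. The new point is a feasibility guarantee.

Let $C_p$ have full row rank, and let $A_p+B_pK$ be Hurwitz. Let the columns of $Z$ form a basis of $\ker C_p$. Given $P$, define
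$$
L:=P^{-1}C_p^\top(C_pP^{-1}C_p^\top)^{-1},\qquad Q:=[\,Z\ \ L\,],
$$
and
$$
\begin{bmatrix}A_c&B_c\\E&H\end{bmatrix}:=Q^{-1}(A_p+B_pK)Q,\qquad[\,C_c\ \ D_c\,]:=KQ.\tag{18}
$$
The state $x_c$ has dimension $n_p-n_y$.

**Theorem 5.** Let $(A_p,B_p)$ be stabilizable and let $C_p$ have full row rank.

(i) If $P$ satisfies (17), then (16) with the parameters (18) solves Problem 1 for some $\gamma$.

(ii) If $A_p$ has no eigenvalue with positive real part and condition (a) of Theorem 3 holds, then (17) is feasible.

In particular, if $n_y=1$ and $A_p$ has no eigenvalue with positive real part, then (17) is feasible if and only if $\gamma^\star(\mathcal T)<\infty$.

*Proof.* Let $\hat x:=Zx_c+L\hat y$. Since $C_pL=I$, we have $C_p\hat x=\hat y$. Thus (16) reads
$$
\dot{\hat x}=A_p\hat x+B_pu,\qquad u=K\hat x,\qquad\hat x^+=\hat x+L(y-C_p\hat x).
$$
The error $e=x_p-\hat x$ flows according to $\dot e=A_pe+W_pd$. At jumps it is multiplied by $I-LC_p$, which is the orthogonal projector onto $\ker C_p$ for the norm $|v|_P:=(v^\top Pv)^{1/2}$.

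By (17) and compactness, there is $\rho<1$ such that $|e^{A_ph}v|_P\le\rho|v|_P$ for all $v\in\ker C_p$ and $h\in\mathcal T$. Therefore
$$
|e(t_{k+1}^+)|_P\le\rho\,|e(t_k^+)|_P+c\Big(\int_{t_k}^{t_{k+1}}|d|^2\Big)^{1/2}.
$$
The error system is thus uniformly exponentially stable with finite $\mathcal L_2$ gain, and (13) gives (i).

Part (ii) is proved in Appendix B. The last statement follows from (i), (ii), and Theorem 3. $\square$

**Remark 4.** For $P\succ0$, the matrix $G^\top PG$ is convex in $G$. One may therefore cover $\{e^{A_ph}:h\in\mathcal T\}$ by finitely many polytopes and impose (17) at their vertices. Since (17) is strict, a sufficiently fine cover preserves feasibility. The design then becomes a finite semidefinite program.

**Corollary 1.** Let $n_y=1$, $C_p\ne0$, and $d=0$. The following are equivalent.

(i) For each bounded set of initial plant states, some controller keeps $|u|\le1$ and drives $x_p$ to zero along every admissible sequence.

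(ii) The matrix $A_p$ has no eigenvalue with positive real part, and condition (a) of Theorem 3 holds.

In that case the controller may be taken of the form (16), started at zero, and the convergence is exponential.

*Proof.* Assume (i). A mode with positive real part diverges from a large initial value under any input with $|u|\le1$, so there is no such mode. The necessity argument in Theorem 3 uses only the convergence of $x_p$, so it gives (a).

Assume (ii). We use low-gain feedback [21]. For a stabilizable pair with no eigenvalue in the open right half-plane, the stabilizing solution $X_\epsilon\succ0$ of
$$
A_p^\top X+XA_p-XB_pB_p^\top X+\epsilon I=0
$$
tends to zero as $\epsilon\to0$. Take $K=-B_p^\top X_\epsilon$ in (18).

The error $e$ does not depend on $K$, and it decays exponentially, uniformly over the given initial states. By (13),
$$
\frac{d}{dt}\,x_p^\top X_\epsilon x_p\le-|Kx_p|^2+2|Kx_p||Ke|\le|Ke|^2 .
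$$
Hence $\sup_tx_p^\top X_\epsilon x_p$ tends to zero with $\epsilon$, uniformly in the initial state and the sampling sequence. So does $\sup_t|u|\le\sup_t(|Kx_p|+|Ke|)$. A sufficiently small $\epsilon$ gives (i). $\square$

## V. Examples

**The unicycle of [1].** This plant is controllable and observable, with eigenvalues $0,0,-0.01$ and two outputs. The set $\Sigma_+=\{0\}$ is nonresonant on every window. By Theorem 5, a controller (16) with scalar $x_c$ achieves exponential stability and a finite gain for every $T_2$. The value $1.6$ reported in [1] is therefore a limit of that design procedure.

**Sampling far below the Nyquist rate.** Consider a minimal single-output model of a flexible structure, with eigenvalues $0,0,\pm\mathrm i,\pm3\mathrm i$. Zero-counting results cover $T_2<\pi/3$. The pathological periods are the multiples of $\pi/3$ and of $\pi/2$. By Theorems 3 and 5, a controller (16) exists exactly when the window contains none of them.

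One such window is $[31.5,\,32.4]$. It lies at thirty times the Nyquist period, and the phase advance of the fastest mode can vary by $2.7$ radians from one gap to the next.

**The set of gaps must be an interval.** An observable single-output plant with eigenvalues $0,\pm2\mathrm i$ has the free output $2\cos2t-1$. The zeros of this output have gaps alternating between $\pi/3$ and $2\pi/3$. Neither period is pathological. In agreement with Theorem 1, the pathological period $\pi/2$ lies between them.

**The equivalence in Theorem 3 fails with two outputs.** Let $B_p=I$ and
$$
A_p=\begin{bmatrix}0&-1&0&0\\1&0&0&0\\0&0&0&-3\\0&0&3&0\end{bmatrix},\qquad
C_p=\begin{bmatrix}0&0&1&0\\0&-2&0&1\end{bmatrix}.
$$
The modes $\pm\mathrm i$ have output directions $(0,\pm2\mathrm i)$, and the modes $\pm3\mathrm i$ have output directions $(1,\mp\mathrm i)$.

For $0<h<\pi$, the only coincidences among the sampled eigenvalues involve the pair $\{3\mathrm i,-3\mathrm i\}$ at $h=\pi/3$ and $h=2\pi/3$, and the pairs $\{3\mathrm i,-\mathrm i\}$ and $\{-3\mathrm i,\mathrm i\}$ at $h=\pi/2$. In each pair the two output directions are independent. Hence $(e^{A_ph},C_p)$ is observable for all $h\in(0,\pi)$. The controller (11), which needs only (10), then gives $\gamma^\star(\{h\})<\infty$.

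However, the free trajectory $(\cos t,\sin t,\cos3t,\sin3t)$ has the output
$$
y(t)=(2\cos2t-1)(\cos t,\ \sin t).
$$
It vanishes along an admissible sequence for $\mathcal T=[\pi/3,2\pi/3]$. Thus $\gamma^\star(\mathcal T)=\infty$.

**The pole restriction in Theorem 5(ii) cannot be dropped.** Let $A_p=\operatorname{diag}(1,2)$, $C_p=B_p^\top=[\,1\ \ 1\,]$, and $\mathcal T=[1,2]$. Condition (a) holds, so Theorem 3 provides a controller.

For a controller of the form (16), let $\Phi_h$ be the closed-loop map consisting of a flow of length $h$ followed by a jump. Let $v$ be the state with $x_p=(1,-1)$, $x_c=0$, and $\hat y=0$. From $v$ the plant flows freely, and the jump map fixes $v$. The Cayley–Hamilton theorem for $e^{A_p}$ therefore gives
$$
Mv=v,\qquad M:=(e^{-1}+e^{-2})\Phi_1-e^{-3}\Phi_2 .
$$
Under (P1), all products of $\Phi_1$ and $\Phi_2$ would be uniformly bounded. Since $e^{-1}+e^{-2}+e^{-3}<1$, this would force $M^k\to0$. Hence no controller of the form (16) solves Problem 1 for this plant.

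## VI. Conclusion

We have extended the Kalman–Ho–Narendra theorem from a constant period to gaps that vary arbitrarily in an interval. For single-output plants, the pathological periods are the only obstruction that sporadic measurements add to stabilization with finite $\mathcal L_2$ gain. When such a plant has no pole in the open right half-plane, the holding-device architecture of [1] reaches this limit through a convex design. Two questions remain open here: a spectral characterization of the feasible windows of a given multi-output plant, and gain estimates like Theorem 4 for general weights.

## Appendix

### A. Proof of Theorem 2

Here $c$ denotes constants that depend only on $S$ and $\mathcal T$. The compact set $S-S$ is disjoint from the closed set $\{2\pi l/h: l\in\mathbb Z\setminus\{0\},\ h\in\mathcal T\}$. There is therefore a Schwartz function $\phi$ whose Fourier transform equals one on $S$ and vanishes on $S+2\pi l/h$ for all $l\ne0$ and $h\in\mathcal T$.

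From $f=f*\phi$ and $f'=f*\phi'$, Cauchy–Schwarz gives
$$
\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}\big(|f|^2+|f'|^2\big)\le c\|f\|^2.\tag{19}
$$
This proves the upper bound in the theorem. It also gives locally uniform convergence of the series below and of their termwise derivatives.

Let $F:=|f|^2$. Its Fourier transform is supported in $S-S$. For $h\in\mathcal T$, all nonconstant Fourier coefficients of the $h$-periodic function $\sum_jF(t+jh)$ therefore vanish. Hence $\sum_jF'(t+jh)=0$.

The last sum is the derivative with respect to $h$ of
$$
\mathscr W(t):=\sum_{j\ne0}\frac{F(t+jh)}{j}+hF'(t).
$$
Thus $\mathscr W(t)$ does not depend on $h\in\mathcal T$. By (19), it tends to zero as $|t|\to\infty$.

Let $h_k:=t_{k+1}-t_k$. Evaluating both $\mathscr W(t_k)$ and $\mathscr W(t_{k+1})$ with $h=h_k$ gives
$$
\mathscr W(t_{k+1})-\mathscr W(t_k)=D_k-F(t_k)-F(t_{k+1})+h_k\big(F'(t_{k+1})-F'(t_k)\big),
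$$
where
$$
D_k:=\sum_{j\ne0,1}\frac{F(t_k+jh_k)}{j(j-1)}.
$$
Set $\sigma:=\big(\sum_kF(t_k)\big)^{1/2}$ and sum over $k\in\mathbb Z$. Using $|F'|\le2|f||f'|$ and (19), we obtain
$$
\sum_kD_k\le2\sigma^2+c\,\sigma\|f\|.\tag{20}
$$

By the choice of $\phi$, the uniform sampling formula
$$
f(t_k+\tau)=h_k\sum_jf(t_k+jh_k)\,\phi(\tau-jh_k)
$$
holds. Since $\phi$ decays rapidly, Cauchy–Schwarz yields
$$
\sup_{[t_k,t_{k+1}]}F\le c\sum_j\frac{F(t_k+jh_k)}{1+j^2}\le c\big(D_k+F(t_k)+F(t_{k+1})\big).
$$
Summing over $k$ and using (20) gives $\|f\|^2\le c(\sigma^2+\sigma\|f\|)$. Hence $\|f\|\le c\,\sigma$. $\square$

### B. Proof of Theorem 5(ii)

Let $\mathrm i\omega_1,\dots,\mathrm i\omega_n$ be the distinct elements of $\Sigma_+$. If there are none, any Lyapunov matrix of $A_p$ satisfies (17). We may therefore assume $n\ge1$.

**Simple modes.** We first find a Hermitian form $q$ on $\mathbb C^n$ and a number $\beta>0$ such that
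$$
q(U_hz)-q(z)\le-|z|^2+\beta|\mathbf 1^\top z|^2\qquad\forall z\in\mathbb C^n,\ h\in\mathcal T.\tag{21}
$$
For $n=1$, take $q=0$ and $\beta=1$.

For $n\ge2$, let $c_1:=T_1\Delta/24$ and $c_2:=36/(T_1\Delta)$. Lemma 3 and (9) give
$$
\mathscr V(\Pi U_hz)-\mathscr V(\Pi z)\ge c_1|\Pi z|^2-c_2\big(|\mathbf 1^\top z|^2+|\mathbf 1^\top U_hz|^2\big).
$$
Thus (21) holds with
$$
q(z):=-\frac{\mathscr V(\Pi z)+c_2|\mathbf 1^\top z|^2}{c_1},\qquad\beta:=1+\frac{2c_2}{c_1}.
$$

**Jordan blocks.** Let $\Gamma_a$ be the spectral projector of $A_p$ for $\mathrm i\omega_a$. Fix a row $C_{p,i}$ of $C_p$ and a parameter $\epsilon>0$. For $0\le r<n_p$, define $\xi_r\in\mathbb C^n$ by
$$
(\xi_r)_a:=\epsilon^{-r}C_{p,i}(A_p-\mathrm i\omega_aI)^r\,\Gamma_ax,
$$
and let $\xi:=\operatorname{col}(\xi_r)$. Then $\mathbf 1^\top\xi_0=C_{p,i}x_u$. Replacing $x$ by $e^{A_ph}x$ replaces $\xi$ by
$$
\xi':=(e^{\epsilon hJ}\otimes U_h)\,\xi,
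$$
where $J$ is the $n_p\times n_p$ upper shift matrix.

Let $b$ be the first coordinate vector. The pair $(J,b^\top)$ is observable, so $J-gb^\top$ is Hurwitz for some $g$. Solve its Lyapunov equation with right side $-2I$ and complete the square. This gives $R\succ0$ and $\beta'>0$ with
$$
J^\top R+RJ\preceq-I+\beta'bb^\top .
$$
After scaling $R$ and $\beta'$ by a sufficiently large factor, the form
$$
\mathscr Q(\xi):=\xi^*(R\otimes I)\xi+q(\xi_0)
$$
is positive definite. The choices of $R$, $\beta'$, and $q$ do not depend on $\epsilon$.

The first term of $\mathscr Q$ is invariant under $I\otimes U_h$, and $|\xi_0'-U_h\xi_0|=O(\epsilon)|\xi|$. Using (21), we obtain, uniformly in $h\in\mathcal T$,
$$
\begin{aligned}
\mathscr Q(\xi')-\mathscr Q(\xi)\le{}&\ \epsilon h\big(-|\xi|^2+\beta'|\xi_0|^2\big)-|\xi_0|^2+\beta|C_{p,i}x_u|^2\\
&+O(\epsilon)|\xi_0||\xi|+O(\epsilon^2)|\xi|^2 .
\end{aligned}
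$$
The cross term is at most $|\xi_0|^2/2+O(\epsilon^2)|\xi|^2$. For a sufficiently small fixed $\epsilon$, it follows that
$$
\mathscr Q(\xi')-\mathscr Q(\xi)\le-\frac{\epsilon T_1}{2}|\xi|^2+\beta|C_{p,i}x_u|^2 .
$$

Sum the forms $\mathscr Q$ over the rows of $C_p$ to obtain a real quadratic form $V_u(x_u)$. If $\xi=0$ for every row, then $C_pe^{A_pt}x_u\equiv0$, and detectability gives $x_u=0$. Hence $V_u$ is positive definite on $\mathcal X_u$, and for some $c>0$,
$$
V_u(e^{A_ph}x_u)-V_u(x_u)\le-c|x_u|^2+2\beta|C_px|^2+2\beta|C_px_s|^2 .
$$

**Stable modes.** Let $V_s$ be a quadratic Lyapunov function for $A_p$ on its stable subspace. Since $h\ge T_1>0$, we can scale it so that
$$
V_s(e^{A_ph}x_s)-V_s(x_s)\le-|x_s|^2-2\beta|C_px_s|^2\qquad\forall h\in\mathcal T .
$$
The matrix $P$ defined by $x^\top Px:=\big(V_u(x_u)+V_s(x_s)\big)/(2\beta)$ then satisfies (17). $\square$
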